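# Continuous Time Associative Bandit Problems: The Price of Not Knowing the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study associative bandit problems in which actions take time and the aim is a high reward per unit time. Rewards are bounded, delays are bounded away from zero and infinity, and the relative values of the options belong to a known model. If the optimal gain were also known, this would be an ordinary contextual bandit problem. We determine the cost of not knowing this one number, up to constant factors and in the worst case over models. A model that admits regret $c\sqrt n$ as an ordinary bandit problem, with $c\ge1$, admits regret $O(c^{3/2}\sqrt n)$ in continuous time. The exponent $3/2$ cannot be lowered: for a three-parameter model with $K\le n$ options and known delays, the regret rises from $O(K^{1/3}\sqrt n)$ to $\Omega(\sqrt{Kn})$. The exponent is also tight with two options, given enough side information and a long horizon. Similarly, a rate $n^\alpha$ with $1/2\le\alpha<1$ becomes $n^{(4\alpha-1)/(2\alpha+1)}$. For semi-Markov problems with a fixed number $d$ of states and transition probabilities bounded below, $3/2$ is replaced by $1+d/2$.

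## 1 Introduction

A bandit algorithm can cope with a large problem only if it generalizes between options and between situations. Much of bandit theory therefore asks how small the regret can be made when the values of the options belong to a given model.

The following example shows why this question changes when actions take time. A machine serves a stream of tasks. For each task the operator picks one of $K$ effort levels $a\in[0,1]$, which occupies the machine for $1+a$ time units and earns a random reward. An effort level should be judged by its *relative value*: its mean reward minus $\lambda^*$ times its duration, where $\lambda^*$ is the best achievable reward rate, or *gain*. Suppose that the operator knows the general shape of the relative value. This knowledge is hard to use, because the relative value cannot be sampled until $\lambda^*$ is known, and $\lambda^*$ depends on the option that is still to be found.

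György, Kocsis, Szabó and Szepesvári [2007] introduced such problems, with side information, as continuous time associative bandits. They obtained nearly logarithmic regret by keeping a table with one entry for each option and each value of the side information. They also presented the problem as a minimal case in which a learner must both predict long-term values and explore. We ask how far the dependence on the size of the table can be reduced by a model of the relative values.

We show that doing the two jobs together is polynomially harder than exploring alone, and we find the exact exponent. If a model can be learned with regret $c\sqrt n$ when all delays equal one, then it can be learned with regret $O(c^{3/2}\sqrt n)$ in general. For some models nothing better is possible. In the example above, a model can reduce the ordinary regret from $\sqrt{Kn}$ to $K^{1/3}\sqrt n$ and yet be useless in continuous time. We also treat semi-Markov problems, an extension suggested by György et al. There, each further unknown state value costs another factor $\sqrt c$. All our bounds are worst-case bounds at a given horizon.

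Rate maximization has since been studied by several authors. Fruit and Lazaric [2017] bound the regret in finite semi-Markov problems. Neely [2021] treats options whose outcomes are seen in advance, and Xu et al. [2024] treat the tabular case with bandit feedback. Boursier et al. [2021] obtain the usual nonparametric rate for accepting or declining tasks with Hölder rewards. Tian and Yang [2026] pass estimated relative rewards to a policy gradient method. Existing results for general models use particular complexity measures, such as the size of a policy class [Agrawal et al., 2016], or an eluder-type coefficient together with a completeness assumption [He et al., 2024]. We assume only that the model is learnable as a bandit problem. Correct value models are known to be insufficient in decision processes with exponentially many states [Weisz et al., 2021], whereas our separation needs a single state and known dynamics. The closest phenomenon we know of is that, in linear bandits, misspecification is amplified by the square root of the dimension [Du et al., 2020; Lattimore et al., 2020]. Our models are exactly specified, but a wrong guess of the gain has a similar effect.

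Our algorithm charges a guessed price for time, as in fractional programming [Dinkelbach, 1967]. It discards a guess when a bandit algorithm misses its promised performance, an idea from model selection [Pacchiano et al., 2020]. With several states it runs one bandit algorithm per state, as in [Kash et al., 2022]. Our examples contain suboptimal options that reveal where the optimum lies, a familiar device [Amin et al., 2011]. The new point is that the unknown gain can cancel this information exactly.

Section 2 gives the setting and the algorithm. Section 3 contains the lemmata and the main example. The theorems are proved in Section 4, and Section 5 concludes.

## 2 The algorithm

We treat the bandit problem and its semi-Markov extension together. There are $d$ states, a countable set $\mathcal X$ of side information values, and a countable set $\mathcal A$ of options. Trial $t$ starts in an observed state $\sigma_t$, with $\sigma_1=1$. The learner sees $x_t\sim p_{\sigma_t}$ and picks $I_t\in\mathcal A$. It then observes a reward, a delay and a next state $(r_t,\delta_t,\sigma_{t+1})$, drawn from a law that depends only on $(\sigma_t,x_t,I_t)$.

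We assume that $|r_t|\le1$, that $1\le\delta_t\le\rho$, and that every next state has probability at least $\kappa>0$. **The problem of György et al. is the case $d=1$**, in which all terms involving $v$ below vanish. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\rho,\kappa,d$. Policies may depend on the horizon.

A *guess* is a vector $z=(\lambda,v(2),\dots,v(d))$, and we set $v(1)=0$. Its corrected reward is
$$y_t(z)=r_t-\lambda\delta_t+v(\sigma_{t+1})-v(\sigma_t).$$
Let $z^*=(\lambda^*,v^*)$ solve the optimality equations
$$q^*_\sigma(x,i)=\mathbb E[y_t(z^*)\mid \sigma_t=\sigma,x_t=x,I_t=i],\qquad \sum_xp_\sigma(x)\max_iq^*_\sigma(x,i)=0\quad\text{for all }\sigma. \tag{1}$$
A solution exists when $\mathcal X$ and $\mathcal A$ are finite [Puterman, 1994, Chapter 11]; otherwise we assume that one exists. The functions $q^*_\sigma$ are the relative values.

For a randomized decision rule $u$, define its loss in state $\sigma$ by
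$$g_\sigma(u)=-\sum_{x,i}p_\sigma(x)u(i|x)q^*_\sigma(x,i)\ge0 .$$
Let $u_t$ be the rule used in trial $t$. The regret $R_n=\lambda^*\sum_{t\le n}\delta_t-\sum_{t\le n}r_t$ satisfies, by telescoping,
$$\mathbb E[R_n]=\mathbb E\sum_{t=1}^ng_{\sigma_t}(u_t)+\mathbb E[v^*(\sigma_{n+1})]. \tag{2}$$
Thus $\lambda^*$ is the optimal gain, and $|\lambda^*|\le1$. At a state maximizing $v^*$, equation (1) gives $\kappa(\max v^*-\min v^*)\le1+\rho$. Hence $z^*$ lies in the box $\mathcal Z=[-1,1]\times[-V,V]^{d-1}$, where $V=(1+\rho)/\kappa$.

Put $B=2(1+\rho+2V)$ and let $\|\cdot\|$ denote the maximum norm. For $z\in\mathcal Z$,
$$|y_t(z)|\le B/2,\qquad |y_t(z)-y_t(z^*)|\le (B/2)\|z-z^*\|. \tag{3}$$

A *model* $\mathcal Q$ is any set of pairs $(p,q)$ with $\sum_xp(x)\max_iq(x,i)=0$. A problem *fits* $\mathcal Q$ if $(p_\sigma,q^*_\sigma)\in\mathcal Q$ for all $\sigma$. An *ordinary problem* for $\mathcal Q$ is a standard contextual bandit problem given by some $(p,q)\in\mathcal Q$. It has one state, unit delays, side information drawn from $p$, and rewards in $[-B,B]$ whose means equal $q(x,i)$ plus an unknown constant.

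Let $c\ge1$ and $1/2\le\alpha<1$. We call $\mathcal Q$ *$(c,\alpha)$-learnable* if, for every $m$, some policy $\mathsf B_m$ has $\mathbb E[R_m]\le cm^\alpha$ on all ordinary problems for $\mathcal Q$. If $z^*$ were known, passing $y_t(z^*)$ to one copy of $\mathsf B_n$ per state would give regret $O(cn^\alpha)$ on every problem that fits $\mathcal Q$.

Our algorithm searches for $z^*$. Fix an integer $m_0$ such that $\mathbb P(\mathrm{Bin}(m-1,\kappa)<\kappa m/2)\le1/(8d)$ for all $m\ge m_0$. Define
$$\gamma(m)=cm^{\alpha-1/2},\qquad H(m)=24dBcm^\alpha,\qquad \epsilon(m)=C_0cm^{\alpha-1},$$
where $C_0=\max\{96dB/\kappa^2,V\sqrt{m_0}\}$.

**A test of length $m$ at the guess $z$.** Start a fresh copy of $\mathsf B_m$ for each state. In trial $t$ the copy for $\sigma_t$ chooses the option. It receives a random reward $Y_t\in\{-B,B\}$ that equals $B$ with probability $1/2+y_t(z)/(2B)$. Let $D_\sigma$ be the running sum of $-Y_t$ over the test's trials in state $\sigma$.

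The test stops and fails as soon as some $D_\sigma$ exceeds $H(m)$. Otherwise it ends after $m$ trials, and it *passes* if every state was visited at least $\kappa m/2$ times. A passed test returns, for each $\sigma$, the average $\bar u_\sigma$ of the rules used in state $\sigma$.

**The search.** The number $J$ of stages is chosen in Section 4. Put
$$m_k=4^km_0,\qquad \epsilon_k=\epsilon(m_k),\qquad \ell_k=J-k+1,\qquad w_k=\ell_{k-1}\epsilon_{k-1},\qquad \eta_k=\frac1{2\sqrt{m_k}} .$$
Start with $z_0=0$ and arbitrary stored rules. Stage $k=1,\dots,J$ proceeds as follows.

1. Form the guesses $z_{k-1}+\eta_kj$ for $j\in\mathbb Z^d$ with $\|j\|\le\lceil w_k/\eta_k\rceil$, and clip them coordinatewise to $\mathcal Z$.
2. Take them in nonincreasing order of $\lambda$, running up to $2\ell_k$ tests of length $m_k$ at each.
3. At the first pass, let $z_k$ be the tested guess, store the returned rules, and end the stage. If no test passes, set $z_k=z_{k-1}$ and keep the old rules.

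After stage $J$, use the stored rules in all remaining trials.

Roughly, a guess must be accurate to $1/\sqrt m$ to be likely to pass, while a pass certifies only accuracy $\gamma(m)/\sqrt m$. A stage therefore tries about $\gamma(m)^d$ guesses. The lower bound will show that this cost is unavoidable.

## 3 Some useful lemmata

The first three lemmata concern one test of length $m\ge m_0$ at $z\in\mathcal Z$, on a problem that fits a $(c,\alpha)$-learnable model. They hold conditionally on everything before the test. We write $\mathbb E_t$ for expectation given everything before $x_t$ is drawn, including $\sigma_t$ and $u_t$. We also use the bound
$$\mathrm{kl}(a,b)\le \tfrac{16}{3}(a-b)^2\qquad(1/4\le b\le3/4) \tag{4}$$
on the divergence between Bernoulli laws.

**Lemma 1** *If $\|z-z^*\|\le1/(2\sqrt m)$, the test passes with probability at least $1/2$.*

*Proof.* Imagine that all $m$ trials are played, even after a failure. First let $z=z^*$. For each state, draw in advance the side information and potential outcomes of $m$ visits. The copy for $\sigma$ then plays an initial segment of an ordinary problem with means $q^*_\sigma$.

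Over the full $m$ steps of that problem, $D_\sigma$ is a sum of nonnegative losses, with expected total at most $cm^\alpha$, plus a martingale with variance at most $B^2m$. By Doob's inequality, its running maximum has expectation at most
$$cm^\alpha+2B\sqrt m\le H(m)/(8d).$$
By Markov's inequality, some $D_\sigma$ exceeds $H(m)$ with probability at most $1/8$. By the choice of $m_0$, some state has too few visits with probability at most $1/8$. So the test passes with probability at least $3/4$.

Replacing $z^*$ by $z$ changes only the conditional laws of the $Y_t$. By (3), their Bernoulli parameters lie in $[1/4,3/4]$ and move by at most $1/(8\sqrt m)$. By (4) and the chain rule, the divergence between the two laws of the transcript is at most $1/12$. Passing is the same function of the transcript under both laws. By Pinsker's inequality, its probability changes by less than $1/4$. $\square$

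**Lemma 2** *The expected sum of $g_{\sigma_t}(u_t)$ over the test is at most $dH(m)+B+Bm\|z-z^*\|$.*

*Proof.* By (3),
$$g_{\sigma_t}(u_t)\le-\mathbb E_tY_t+B\|z-z^*\|. \tag{5}$$
When the test ends, $-\sum_tY_t=\sum_\sigma D_\sigma\le dH(m)+B$. The claim follows by optional stopping. $\square$

**Lemma 3** *There is a random variable $Z\ge1$, with $\mathbb P(Z>\zeta)\le d\exp(-\zeta^2\gamma(m)^2)$ for all $\zeta\ge1$, such that whenever the test passes:*

*(a) $g_\sigma(\bar u_\sigma)\le Z\epsilon(m)+B\|z-z^*\|$ for all $\sigma$;*

*(b) if $\lambda\ge\lambda^*$, then $\|z-z^*\|\le Z\epsilon(m)$.*

*Proof.* Let $\Xi_\sigma$ be the sum of $Y_t-\mathbb E_tY_t$ over the test's trials in state $\sigma$, and put $Z=\max\{1,\max_\sigma\Xi_\sigma/H(m)\}$. The Hoeffding–Azuma inequality gives the tail bound.

Suppose that the test passes. The sum of $-\mathbb E_tY_t$ over the visits to $\sigma$ is $D_\sigma+\Xi_\sigma\le2ZH(m)$. Its average over these visits is therefore at most
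$$\frac{4ZH(m)}{\kappa m}\le\kappa Z\epsilon(m). \tag{6}$$
Part (a) follows from (5), (6) and the linearity of $g_\sigma$.

For (b), put $f=v-v^*$ and let $\sigma$ maximize $f$. At every visit to $\sigma$,
$$\begin{aligned}-\mathbb E_tY_t&=g_\sigma(u_t)+(\lambda-\lambda^*)\mathbb E_t\delta_t+f(\sigma)-\mathbb E_tf(\sigma_{t+1})\\&\ge(\lambda-\lambda^*)+\kappa(\max f-\min f)\ \ge\ \kappa\|z-z^*\|,\end{aligned}$$
where the last step uses $f(1)=0$. Comparing with (6) proves (b). $\square$

We now construct the main example, which has no side information. Let $N\ge4$ be even, let $\mathcal A_N=\{0,1/N,\dots,1\}^d$, and let $\mathcal A$ be any countable set with $\mathcal A_N\subseteq\mathcal A\subseteq[0,1]^d$. Writing $e_j$ for the unit vectors, call $0,e_1/2,e_1,\dots,e_d$ the *probes*. Let $\Theta_N$ consist of the other points of $\mathcal A_N$, so that $|\Theta_N|\ge N^d/2\ge2$.

The model $\mathcal P_N$ consists of paraboloids with a bonus at the vertex:
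$$q(a)=-s|a-\theta|^2-h\,\mathbb I(a\ne\theta),\qquad \theta\in\Theta_N,\quad s>0,\quad 0\le h\le8ds. \tag{7}$$
Here $|\cdot|$ is the Euclidean norm. Every option has loss at most $9ds$.

**Lemma 4** *The model $\mathcal P_N$ is $(O(N^{d/(d+2)}),1/2)$-learnable.*

*Proof.* Fix the horizon $m$, and put $w=N^{-d/(d+2)}$ and $\Gamma=\sqrt m/w$. A *sweep* plays each probe once. From its rewards $r(\cdot)$ form
$$U_0=4r(e_1/2)-2r(0)-2r(e_1),\qquad U_j=\tfrac12\bigl(r(e_j)-r(0)+U_0\bigr)\quad(1\le j\le d).$$
These variables are bounded by $8B$ in absolute value. By (7), $\mathbb EU_0=s$ and $\mathbb EU_j=s\theta_j$.

Repeat sweeps until $\sum U_0\ge\Gamma$, and let $\tau$ be their number. Put $\hat\theta_j=\sum U_j/\sum U_0$. Wald's identity gives $s\,\mathbb E\tau\le\Gamma+8B$. By Wald's second identity, $\sum(U_j-\theta_jU_0)$ has second moment $O(\mathbb E\tau)=O(\Gamma/s)$. Chebyshev's inequality now yields
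$$\mathbb P(\|\hat\theta-\theta\|>w)=O\!\left(\frac1{s\Gamma w^2}\right).$$

Next run MOSS on the points of $\mathcal A_N$ within distance $w$ of $\hat\theta$, or play arbitrarily if there are none. On $k$ options with rewards in $[0,1]$, MOSS has regret at most $49\sqrt{km}$ [Audibert and Bubeck, 2009]. Here $k\le(3wN)^d=3^d/w^2$.

Since losses are nonnegative, we may count all the sweeps and then $m$ further trials. The sweeps cost $O(s\,\mathbb E\tau)=O(\Gamma)$. The event $\|\hat\theta-\theta\|>w$ contributes $9dsm\cdot O(1/(s\Gamma w^2))=O(\Gamma)$. Outside this event, MOSS contributes $O(\sqrt m/w)=O(\Gamma)$. $\square$

**Lemma 5** *Let $\rho\ge2$, $\kappa\le1/(2d)$, and*
$$0<s\le\frac1{200d}\min\Bigl\{1,\sqrt{N^d/n}\Bigr\}.$$
*Every policy has $\mathbb E[R_n]\ge dsn/3$ on some problem that fits $\mathcal P_N$ with this value of $s$. This holds even if the delays and transition probabilities are known.*

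*Proof.* In every state, option $a$ has delay $1+a_1$. It leads to state $j\ge2$ with probability $(1+a_j)/(2d)$, and to state 1 with the remaining probability, which is at least $1/d$.

For $\theta\in\Theta_N$ put
$$\lambda^*=\tfrac13-2s\theta_1,\qquad v^*(j)=4ds\theta_j\quad(j\ge2),\qquad h_\sigma=4ds-s|\theta|^2-2s\sum_{j=1}^d\theta_j+v^*(\sigma).$$
Then $ds\le h_\sigma\le8ds$. In problem $\theta$, the reward of option $a$ in state $\sigma$ is Bernoulli with mean
$$\frac{1+a_1}{3}-s|a|^2-4ds+h_\sigma\mathbb I(a=\theta). \tag{8}$$
This mean lies in $[1/4,3/4]$. Moreover,
$$\mathbb E[-\lambda^*\delta_t+v^*(\sigma_{t+1})\mid I_t=a]=-\frac{1+a_1}3+2s\sum_{j=1}^d\theta_j(1+a_j).$$
Adding (8) and subtracting $v^*(\sigma)$ gives
$$q^*_\sigma(a)=-s|a-\theta|^2-h_\sigma\mathbb I(a\ne\theta).$$
Its maximum is zero. So (1) holds, and the problem fits $\mathcal P_N$.

Only the last term of (8) depends on $\theta$. The position of the paraboloid has been absorbed into $z^*$, and the probes say nothing about it.

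We finish with the averaging argument of Auer et al. [2002]. Let $\mathbb P_0$ be the law of the observations when the last term of (8) is removed, and let $T_\theta$ count the plays of $\theta$. By (4),
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le\tfrac{16}3(8ds)^2\,\mathbb E_0T_\theta .$$
Pinsker's and Jensen's inequalities, together with $\sum_\theta\mathbb E_0T_\theta\le n$, give
$$\frac1{|\Theta_N|}\sum_\theta\mathbb E_\theta T_\theta\le\frac n{|\Theta_N|}+n\sqrt{\frac{512\,d^2s^2n}{3|\Theta_N|}}\le0.6\,n .$$
Every option other than $\theta$ has loss at least $ds$, and $v^*\ge0$. By (2), some $\theta$ has $\mathbb E_\theta[R_n]\ge0.4\,dsn$. $\square$

## 4 Main results

Define $\bar m>0$ by $\bar m\,\gamma(\bar m)^d=n$, and put
$$\Psi(c,\alpha,n)=n\min\{1,c\bar m^{\alpha-1}\}=n\min\Bigl\{1,\bigl(c^{1+d/2}n^{\alpha-1}\bigr)^{1/(1+d(\alpha-1/2))}\Bigr\}.$$

**Theorem 6** *Consider the setting of Section 2, with $1/2\le\alpha<1$. Constants depend only on $\rho,\kappa,d$.*

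*(i) For every $c\ge1$, every $(c,\alpha)$-learnable model and every $n$, some policy has $\mathbb E[R_n]=O(\Psi(c,\alpha,n))$ on all problems that fit the model.*

*(ii) Let $\rho\ge2$ and $\kappa\le1/(2d)$. There is a constant $c_0$ such that, for every $c\ge c_0$, some $(c,\alpha)$-learnable model has the following property. For every $n$, every policy has $\mathbb E[R_n]=\Omega(\Psi(c,\alpha,n))$ on some problem that fits the model, even if the delays and transition probabilities are known. The model has no side information. It has finitely many options if $\alpha=1/2$, and countably many otherwise.*

**Remark 7** *For $\alpha=1/2$ we have $\Psi=\min\{n,c^{1+d/2}\sqrt n\}$. For $d=1$ the condition on $\kappa$ is no restriction, and*
$$\Psi=\min\bigl\{n,\ c^{3/(2\alpha+1)}n^{(4\alpha-1)/(2\alpha+1)}\bigr\}.$$
*So the rate $\sqrt n$ is always preserved, while $n^{2/3}$ can become $n^{5/7}$.*

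*Proof of (i).* If $\bar m<4m_0$ or $c\bar m^{\alpha-1}>1$, then $\Psi=\Omega(n)$ and any policy will do. Otherwise run the algorithm with the largest $J$ such that $m_J\le\bar m$. Then $n\epsilon_J=O(\Psi)$ and $m_J\gamma(m_J)^d\le n$. Losses are nonnegative and $\Psi\ge1$. By (2), it therefore suffices to show that all $J$ stages, followed by $n$ further trials, have expected loss $O(n\epsilon_J)$.

Since $\epsilon_k\le\epsilon_{k-1}\le2\epsilon_k$, we have $\eta_k\le w_k\le4\ell_k\epsilon_k$ for $k\le J$. Hence the guesses of stage $k$ lie within $2w_k$ of $z_{k-1}$, and the stage runs at most
$$M_k=O\bigl(\ell_k^{d+1}\gamma(m_k)^d\bigr)$$
tests. For $1\le k\le J+1$ we also have
$$w_k\le(\ell_k+1)2^{\ell_k}\epsilon_J,\qquad W_k:=3\sum_{j=k}^{J+1}w_j\le6(\ell_k+1)2^{\ell_k}\epsilon_J. \tag{9}$$

Let $Z_k$ be the largest of the variables of Lemma 3 over the tests of stage $k$. As $\gamma(m_k)\ge1$, a union bound gives, for $\zeta\ge\ell_k$,
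$$\mathbb P(Z_k>\zeta)\le dM_ke^{-\zeta^2\gamma(m_k)^2}=O(4^{-\zeta}). \tag{10}$$
Call stage $k$ *bad* if either of the following holds:

- $Z_k>\ell_k$;
- $\|z_{k-1}-z^*\|\le w_k$, but the stage does not end with a pass at a guess with $\lambda\ge\lambda^*$.

If $\|z_{k-1}-z^*\|\le w_k$, rounding $z^*$ upward to the grid and clipping gives a guess within $\eta_k$ of $z^*$ that has $\lambda\ge\lambda^*$. Because of the order of the search, the second event requires all $2\ell_k$ tests at this guess to fail. By Lemma 1 and (10), stage $k$ is bad with probability $O(4^{-\ell_k})$.

Let $k_*$ be the first bad stage, or $J+1$ if there is none. By (9),
$$\mathbb EW_{k_*}=O\Bigl(\epsilon_J\sum_{\ell\ge0}(\ell+1)2^{-\ell}\Bigr)=O(\epsilon_J). \tag{11}$$

We claim that $\|z_{k-1}-z^*\|\le w_k$ for all $k\le k_*$. For $k=1$ this follows from $\|z^*\|\le V\le\epsilon_0$. If it holds for some $k<k_*$, then stage $k$ is not bad, and Lemma 3(b) gives $\|z_k-z^*\|\le\ell_k\epsilon_k=w_{k+1}$. This proves the claim.

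It follows that the guesses of a stage $k<k_*$ lie within $3w_k$ of $z^*$. The guess $z_{k_*-1}$ and all guesses from stage $k_*$ onward lie within $W_{k_*}$ of $z^*$.

*Loss during the stages.* Note that $H(m_k)=O(m_kw_k)$ and $m_k=4^{1-\ell_k}m_J$. By Lemma 2, (9) and (11), the expected loss of all the tests is
$$O\Bigl(\sum_kM_km_k(w_k+\mathbb EW_{k_*})\Bigr)=O\Bigl(m_J\gamma(m_J)^d\epsilon_J\sum_{\ell\ge1}\ell^{d+2}2^{-\ell}\Bigr)=O(n\epsilon_J).$$

*Loss after the stages.* If some test passed, the final rules come from a stage $k\ge k_*-1$, for which $\ell_k\epsilon_k=w_{k+1}\le W_{k_*}$. By Lemma 3(a), their loss in every state is at most
$$(B+1)W_{k_*}+\sum_{k=1}^J(Z_k-\ell_k)_+\epsilon_k .$$
If no test passed, then $k_*=1$, and the same bound holds because $W_1\ge1$ and losses are at most $B$. By (10), $\mathbb E(Z_k-\ell_k)_+=O(4^{-\ell_k})$, while $\epsilon_k\le2^{\ell_k}\epsilon_J$. Together with (11), this shows that the bound has expectation $O(\epsilon_J)$. $\square$

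*Proof of (ii).* Dividing $c$ by a constant changes $\Psi$ by at most a constant factor. It is therefore enough to construct, for each $c\ge1$, an $(O(c),\alpha)$-learnable model with the stated lower bound.

For real $m\ge1$, let $N(m)$ be the smallest power of two that is at least $4\gamma(m)^{(d+2)/d}$. The grids $\mathcal A_{N(m)}$ are nested. Let $\mathcal A$ be their union, which is finite if $\alpha=1/2$. The model consists of the functions (7) such that, for some $m'\ge1$,
$$\theta\in\Theta_{N(m')}\quad\text{and}\quad s\le c\,(m')^{\alpha-1}.$$

For an ordinary problem with horizon $m$, use the policy of Lemma 4 with $N=N(m)$. If $m'\le m$, then $\theta\in\Theta_N$ and the regret is $O(\gamma(m)\sqrt m)=O(cm^\alpha)$. If $m'>m$, every policy has regret at most $9dsm\le9dcm^\alpha$.

For the lower bound take $m'=\max\{1,\bar m\}$, $N=N(m')$ and $s=\min\{1,c\bar m^{\alpha-1}\}/(200d)$. Then $s\le c(m')^{\alpha-1}$ and
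$$N^d/n\ge\gamma(\bar m)^2/\bar m=(c\bar m^{\alpha-1})^2 .$$
Lemma 5 applies and gives regret at least $\Psi/600$. $\square$

Lemmata 4 and 5 also settle the example of the introduction.

**Corollary 8** *Let $d=1$, let $K\ge5$ be odd, and let the $K$ equally spaced options $a\in[0,1]$ have known delays $1+a$. On problems that fit $\mathcal P_{K-1}$, regret $O(K^{1/3}\sqrt n)$ is achievable if $\lambda^*$ is given. If it is not given, every policy has worst-case regret at least $\min\{n,\sqrt{(K-1)n}\}/600$.*

Running MOSS on the ratios $r_t/\delta_t$ gives regret $O(\sqrt{Kn})$ here, so without the gain the model saves at most a constant factor. If instead the rewards of all options were observed, exponential weights on these ratios would give regret $O(\sqrt{n\log K})$. The full cost arises only when the learner must both explore and estimate the gain.

The main example uses many options. With side information, the exponent $3/2$ is needed even for two.

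**Theorem 9** *Let $d=1$ and $\rho\ge2$. There is a constant $n_0$ such that, for every integer $c\ge1$ and every $n\ge\max\{n_0,c^{18}\}$, there is an $(O(c),1/2)$-learnable model with two options and finite $\mathcal X$ for which every policy has $\mathbb E[R_n]\ge c^{3/2}\sqrt n/4000$ on some problem that fits it. The delays and the law of the side information are known.*

*Proof.* Put $\varepsilon=c^{3/2}/\sqrt n$, $L=\lceil\varepsilon n\rceil$ and $S=10^6c^6$. We take $n_0$ large enough that $\varepsilon\le1/12$. Think of $L$ books with $S$ pages each. One book $b$ contains the answers $\xi\in\{-1,1\}^S$ to $S$ tasks. Put $\lambda_j=\varepsilon(1+j/L)$ for $1\le j\le L$.

In problem $(b,\xi)$, the side information is of three equally likely kinds, and is uniform within each kind.

- *The gauge.* Both options pay zero. Their delays are 1 and 2.
- *Task $k\le S$.* A random sign $\omega$ with mean $3\lambda_b\xi_k$ is drawn. The options pay $\omega$ and $-\omega$, with delay 1.
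- *Page $k$ of book $j$.* Skipping pays 0. Reading pays $-1$ if $j\ne b$, and $-1/2+\xi_k/4$ if $j=b$. The delay is 1.

With $\lambda^*=\lambda_b$, the best relative values for the three kinds are $-\lambda_b$, $2\lambda_b$ and $-\lambda_b$, so (1) holds. The model consists of the pairs $(p,q^*)$ of these problems.

The expected regret is the expected sum of the gaps $\max_iq^*(x_t,i)-q^*(x_t,I_t)$. Reading has a gap between $1/4$ and 1. A wrong answer to a task has gap $6\lambda_b\ge6\varepsilon$. Every choice other than reading has gap at most $12\varepsilon$.

*The lower bound.* Draw $(b,\xi)$ uniformly. We may assume that the policy is deterministic. Let $\mathcal D=(x_t,\omega_t)_{t\le n}$, where $\omega_t$ is a fair sign if $x_t$ is not a task. Let $\mathbb P_b$ be the law of $\mathcal D$ given $b$, and let $\mathbb P_0$ be its law when all signs are fair.

Write $\mu=3\lambda_b\le6\varepsilon$. The second-moment calculation of Paninski [2008], with independent uniform $\xi,\xi'$, gives
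$$1+\chi^2(\mathbb P_b,\mathbb P_0)=\mathbb E\Bigl(1+\frac{\mu^2\langle\xi,\xi'\rangle}{3S}\Bigr)^n\le\exp\Bigl(\frac{n^2\mu^4}{18S}\Bigr)\le e^{72c^6/S}.$$
Hence $\mathbb P_b$ and $\mathbb P_0$ are within $1/100$ in total variation.

Consider a *dummy run* of the policy on $\mathcal D$, in which every read returns $-1$. It is a function of $\mathcal D$ alone. Let $\mathcal L$ be the set of books in its first $\lfloor L/100\rfloor$ reads, and let $F$ be its number of wrong answers. The total variation bound gives $\mathbb P(b\in\mathcal L)\le1/50$.

For fixed $(b,\xi)$, flipping one $\xi_k$ changes the law of $\mathcal D$ by a divergence of at most $4\mu^2n/(3S)\le48c^3/S$. By Pinsker's inequality, each answer in the dummy run is wrong with probability at least $0.49$. Thus $\mathbb EF\ge n/8$.

The true run agrees with the dummy run until it reads book $b$. If $b\notin\mathcal L$, it therefore either makes $F$ wrong answers or reads more than $L/100$ times. Since $F\le n$ and $L\ge\varepsilon n$, its gaps sum to at least $\varepsilon F/400$ in both cases. Hence
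$$\mathbb E[R_n]\ge\frac\varepsilon{400}\Bigl(\frac n8-\frac n{50}\Bigr)\ge\frac{\varepsilon n}{4000}.$$

*Learnability.* Consider an ordinary problem with horizon $m$. Put $T=\lceil c\sqrt m/\varepsilon\rceil$; we need regret $O(\varepsilon T)$. If $m\le2T$, it is enough never to read. Otherwise put $\ell=T\varepsilon^2/c^2=Tc/n$, so that $T\ge\ell\ge m/T>2$.

It suffices to find $\xi$ in $2T$ trials, with error probability $O(1/\ell)$ and $O(\varepsilon T)$ expected reads. Playing optimally for the estimate then costs only $O(\varepsilon m/\ell)=O(\varepsilon T)$.

Let $o$ be the mean reward of skipping. In an ordinary problem, the two gauge options have means $o$ and $o-\lambda_b$. For the first $T$ trials, do not read, and pick a random option at the gauge. Importance-weighted averages give estimates $\hat o$ and $\hat\lambda$ with mean squared error $O(1/T)$.

By Chebyshev's inequality, $|\hat o-o|>1/16$ has probability $O(1/T)$. This event adds $O(1)$ expected reads and $O(1/\ell)$ to the error probability, so assume that it does not occur. Call book $j$ a *candidate* if $|\lambda_j-\hat\lambda|\le\varepsilon/c$. There are $O(L/c)$ candidates, and $b$ is among them with probability $1-O(1/\ell)$.

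In the next $T$ trials, read every offered page of a remaining candidate. For each book keep the sum of $r_t-\hat o+7/8$ over its reads, and discard the book when this sum falls below $-\ell$. The increments are bounded. Their conditional means are at most $-1/16$ for a wrong book and at least $1/16$ for book $b$.

By optional stopping, each wrong candidate is read $O(\ell)$ times in expectation. The expected total number of reads is therefore $O(\ell L/c)+T/(3L)=O(\varepsilon T)$. By the exponential maximal inequality, $b$ is discarded with probability $e^{-\Omega(\ell)}$.

In these $T$ trials, the expected number of offers of each page is
$$\nu=\frac T{3LS}\ge\frac{\ell}{6c\varepsilon S}=\Omega(\ell n^{1/36}),$$
which exceeds $64\ell$ if $n_0$ is large. Suppose that $b$ is a candidate and is never discarded. By the Chernoff and Hoeffding–Azuma bounds, the following all hold outside an event of probability $O(LS)e^{-\Omega(\nu)}$:

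- every page is offered at least $\nu/2$ times;
- every wrong candidate is discarded;
- for each $k$, the sum of $r_t-\hat o+1/2$ over the first $\lceil\nu/2\rceil$ reads of page $k$ of book $b$ has sign $\xi_k$.

Since $LS=O(n^2)$, the exceptional probability is $O(1/\ell)$. Decoding the only remaining book recovers $\xi$. $\square$

## 5 Conclusions and further work

We asked how much a model of the relative values can help in continuous time associative bandit problems. With bounded rewards and delays, an ordinary regret bound $c\sqrt n$ always yields a bound $O(c^{3/2}\sqrt n)$, and for some models this is optimal. The loss can occur with known delays, and either without side information or with only two options. It comes from the fact that a change in the unknown gain can conceal a change in the model's parameters. In semi-Markov problems with $d$ states and transition probabilities bounded below, the exponent is $1+d/2$. No exponent independent of $d$ is possible, even when every state is recurrent under every policy.

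These results describe the worst model, and particular models may lose less or nothing. It would be useful to characterize the models that lose nothing. We have not optimized the dependence on $\rho$, $\kappa$ or $d$. It also remains open whether the upper bound holds when only one state is assumed to be recurrent, and whether a similar law governs problem-dependent logarithmic regret.
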